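\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Lpio}{\mathcal{L}^{o}_{p,\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\alpha}
\newcommand{\dcon}{\xrightarrow[n\to\infty]{\mathcal{D}}}
\newcommand{\pcon}{\xrightarrow[n\to\infty]{\mathrm{P}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{A short proof of the limit theorems for residual based
epidemic change tests in nearly nonstationary autoregression}}
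\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markevi\v{c}i\={u}t\.{e}, Ra\v{c}kauskas and Suquet obtained Brownian and
Fr\'echet limits for weighted increment statistics of the residuals of the
autoregression $y_{n,k}=\phi_ny_{n,k-1}+\e_k$. We replace their comparison of
residuals with innovations by a deterministic inequality, which holds because
delaying a sequence does not increase its largest weighted increment. The same
inequality yields both limits and the consistency of the tests. The only
condition needed on the coefficient is $n(1-|\phi_n|)\to\infty$, so the
polynomial growth previously required for the Brownian limit can be dropped.
\end{abstract}

\section{Introduction}

A sequence undergoes an epidemic change when its mean leaves the usual value
during one unknown interval and then returns to it. Tests for such a change go
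back to Levin and Kline~\cite{LK}. Ra\v{c}kauskas and Suquet~\cite{RS-test}
showed that short epidemics become detectable when the sum over each interval is
divided by a power of its length. If the change affects the innovations of a
time series, these sums have to be computed from residuals, and one must show
that the substitution is harmless.

Consider observations
\begin{equation}\label{model}
 y_{n,k}=\phi_ny_{n,k-1}+\e_k+a_{n,k},\qquad 1\le k\le n,\qquad y_{n,0}=0.
\end{equation}
The innovations $\e_k$ are i.i.d., centered and not almost surely zero. The
numbers $a_{n,k}$ and $\phi_n\in(-1,1)$ are deterministic, and we always suppose
that
\begin{equation}\label{gamma}
 \gamma_n:=n(1-|\phi_n|)\longrightarrow\infty .
\end{equation}
This covers a constant coefficient in $(-1,1)$ as well as the nearly
nonstationary case $\phi_n\to1$, $n(1-\phi_n)\to\infty$. The hypotheses are
\begin{align*}
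 H_0&:\quad a_{n,k}=0\ \text{ for all }k,\\
 H_A&:\quad a_{n,k}=a_n\ne0\ \text{ for }k\in I_n^*,\qquad
 a_{n,k}=0\ \text{ otherwise},
\end{align*}
where $I_n^*=\{k^*+1,\dots,k^*+\ell^*\}\subset\{1,\dots,n\}$ is unknown.

The least squares estimator and the residuals are
\[
 \wh\phi_n=\frac{\sum_{k=1}^ny_{n,k}y_{n,k-1}}{\sum_{k=1}^ny_{n,k-1}^2},
 \qquad \wh\e_k=y_{n,k}-\wh\phi_ny_{n,k-1},
\]
with $0/0=0$. For $0\le\alpha\le1$ and a vector $x\in\R^n$ with arithmetic mean
$\bar x$, put
\[
 T_{\alpha,n}(x)=\max_{1\le\ell<n}\ell^{-\alpha}\max_{1\le k\le n-\ell}
 \Big|\sum_{j=k+1}^{k+\ell}(x_j-\bar x)\Big|.
\]
The test rejects $H_0$ when
$\wh T_{\alpha,n}:=T_{\alpha,n}(\wh\e_1,\dots,\wh\e_n)$ is large. Its critical
values depend on the tails of the innovations.

\begin{definition}
We write $X\in\Ltwo$ if $\E X^2<\infty$, and $X\in\Lpio$ if
$t^p\PP(|X|>t)\to0$ as $t\to\infty$.
\end{definition}

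\begin{definition}
We write $X\in\RV_p$ if $\PP(X>t)\sim cL(t)t^{-p}$ and
$\PP(X\le-t)\sim(1-c)L(t)t^{-p}$ as $t\to\infty$, with $0<c<1$ and $L$ slowly
varying.
\end{definition}

For $\e_1\in\RV_p$ the relevant normalization is
\[
 b_n=\inf\{t>0:\PP(|\e_1|>t)\le1/n\}.
\]
This sequence is regularly varying with index $1/p$, see~\cite{BGT}, so that
$b_n=n^{1/p+o(1)}$.

The limit laws of $\wh T_{\alpha,n}$ are due to Markevi\v{c}i\={u}t\.{e},
Ra\v{c}kauskas and Suquet \cite[Theorems 2.2 and 2.3]{MRS}. For related tests
see~\cite{MRS-NA}, and for H\"olderian functional limit theorems for the
residuals see Markevi\v{c}i\={u}t\.{e}~\cite{M}. The proof in~\cite{MRS} starts
from two theorems on i.i.d.\ sums: the H\"olderian invariance principle
of~\cite{RS} and the Fr\'echet limit of Mikosch and Ra\v{c}kauskas~\cite{MR}.
Nearly all of its work goes into passing from innovations to residuals. Three
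remainder terms are estimated, separately for each class of tails, by
truncation, blocking, and inequalities of Doob, Rosenthal and
H\'ajek--R\'enyi type.

We start from the same two i.i.d.\ theorems and replace those estimates by one
application of the triangle inequality (Lemma~\ref{key}). The point is to leave
out the centering in $T_{\alpha,n}$, which gives a norm for which the lag
operator is a contraction. It then remains to check that
$\wh\phi_n-\phi_n=o_P(1-|\phi_n|)$, and a second moment computation does this.
No result of~\cite{MRS} is used. The argument also removes the hypothesis
$\liminf n^{-\delta}\gamma_n>0$ for some $\delta>0$, made there for the Brownian
limit, and it allows $\RV_2$ innovations of infinite variance.

The tools are classical. Lemma~\ref{key} is the Neumann series bound for a
contraction, and it is close in spirit to the transfer of invariance principles
through a fixed summable filter, see \cite{JRS,RS-lin}. For the estimator we
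square the recursion, a standard device used by Giraitis and
Phillips~\cite{GP} and by Phillips and Magdalinos~\cite{PM}. These papers give
finer results on $\wh\phi_n$ under $H_0$, as does~\cite{HPW} for infinite
variance.

Section~\ref{null} proves the comparison inequality and the two limit theorems.
Section~\ref{cons} deduces consistency. The computation for $\wh\phi_n$ is in
the appendix.

\section{Limit distributions under the null hypothesis}\label{null}

Fix $\alpha\in[0,1]$ and equip $\R^n$ with the norm
\[
 \nrm{x}=\max_{0\le k<m\le n}\frac{|x_{k+1}+\dots+x_m|}{(m-k)^\alpha}.
\]
With $\one=(1,\dots,1)$ we have
$\nrm{\bar x\one}=n^{-\alpha}|x_1+\dots+x_n|\le\nrm x$. Hence the seminorm
$T_{\alpha,n}$ satisfies
\begin{equation}\label{upper}
 T_{\alpha,n}(x)\le\nrm{x-\bar x\one}\le2\nrm x .
\end{equation}
The only intervals that $T_{\alpha,n}$ omits are those containing the index $1$.
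Splitting off this index gives
\begin{equation}\label{first}
 \nrm{x-\bar x\one}\le T_{\alpha,n}(x)+|x_1-\bar x|.
\end{equation}

Let $\e$, $\wh\e$ and $a$ be the vectors with coordinates $\e_k$, $\wh\e_k$ and
$a_{n,k}$, $1\le k\le n$, and set
\[
 u=\e+a,\qquad \rho_n=\frac{|\wh\phi_n-\phi_n|}{1-|\phi_n|}.
\]
We state the two lemmas for an arbitrary drift $a$, so that they also apply in
Section~\ref{cons}.

\begin{lemma}\label{key}
For every realization of \eqref{model} and every $\alpha\in[0,1]$,
\begin{equation}\label{compare}
 \nrm{\wh\e-u}\le\rho_n\nrm u
 \qquad\text{and}\qquad
 \big|\wh T_{\alpha,n}-T_{\alpha,n}(u)\big|\le2\rho_n\nrm u .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=(y_{n,1},\dots,y_{n,n})$ and $By=(0,y_{n,1},\dots,y_{n,n-1})$. A sum of
$\ell$ consecutive coordinates of $By$ is a sum of at most $\ell$ consecutive
coordinates of $y$. Together with $y=\phi_nBy+u$, this gives
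\[
 \nrm{By}\le\nrm y\le|\phi_n|\,\nrm{By}+\nrm u,
 \qquad\text{so}\qquad
 \nrm{By}\le\frac{\nrm u}{1-|\phi_n|}.
\]
Since $\wh\e-u=(\phi_n-\wh\phi_n)By$, the first inequality follows. The second
follows from the first by \eqref{upper}.
\end{proof}

\begin{lemma}\label{lse}
Let $\e_1\in\Ltwo$ or $\e_1\in\RV_2$. If $\sum_{k=1}^na_{n,k}^2=o(\gamma_n)$,
and in particular under $H_0$, then $\rho_n\to0$ in probability.
\end{lemma}

Lemma~\ref{lse} is proved in Appendix~\ref{app}. It applies to all the
innovations considered below, because $\Lpio$ and $\RV_p$ are contained in
$\Ltwo$ when $p>2$.

Under $H_0$ we have $u=\e$, and \eqref{upper}--\eqref{compare} give
\[
 \big|\wh T_{\alpha,n}-\nrm{\e-\bar\e\one}\big|
 \le2\rho_n\nrm\e+|\e_1-\bar\e|.
\]
The last term has expectation at most $2\E|\e_1|$. By Lemma~\ref{lse}, for any
sequence $d_n\to\infty$,
\begin{equation}\label{transfer}
 \nrm\e=O_P(d_n)\quad\Longrightarrow\quad
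 \wh T_{\alpha,n}=\nrm{\e-\bar\e\one}+o_P(d_n).
\end{equation}
What remains concerns only the random walk $S_k=\e_1+\dots+\e_k$, $S_0=0$.
Write $\alpha_p=1/2-1/p$.

\begin{theorem}\label{brown}
Let $p=2$ and $\e_1\in\Ltwo$, or let $p>2$ and $\e_1\in\Lpio$. Put
$\sigma^2=\E\e_1^2$. Under $H_0$ and \eqref{gamma}, for every
$\alpha\in[0,\alpha_p]$,
\[
 \frac{\wh T_{\alpha,n}}{\sigma n^{1/2-\alpha}}\dcon
 \sup_{0\le s<t\le1}\frac{|W_t-W_s-(t-s)W_1|}{(t-s)^\alpha},
\]
where $W$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
Let $\omega_\alpha(f)=\sup_{s<t}|f(t)-f(s)|(t-s)^{-\alpha}$. Denote by
$\mathrm H^o_\alpha$ the space of functions on $[0,1]$ such that
$f(t)-f(s)=o(|t-s|^\alpha)$ uniformly as $|t-s|\to0$, with the norm
$|f(0)|+\omega_\alpha(f)$. Let $\xi_n$ be the polygonal line with vertices
$(k/n,S_k/(\sigma\sqrt n))$, $0\le k\le n$.

The invariance principle of~\cite{RS} states that, for $0<\alpha<1/2$, $\xi_n$
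converges in distribution to $W$ in $\mathrm H^o_\alpha$ if and only if
$t^{1/(1/2-\alpha)}\PP(|\e_1|>t)\to0$. This condition holds here, since
$1/(1/2-\alpha)\le p$. For $\alpha=0$ the convergence is Donsker's theorem.

For a polygonal line $f$ with nodes $k/n$, the value $\omega_\alpha(f)$ equals
the maximum $K$ of the same ratio over pairs of nodes. Indeed, the grid cuts
$\{0\le s\le t\le1\}$ into squares and triangles, and on each of them
$|f(t)-f(s)|-K(t-s)^\alpha$ is convex and is nonpositive at the corners. Thus,
with $d_n=n^{1/2-\alpha}$ and $\mathrm{Id}(t)=t$,
\[
 \nrm\e=\sigma d_n\,\omega_\alpha(\xi_n),\qquad
 \nrm{\e-\bar\e\one}=\sigma d_n\,
 \omega_\alpha\big(\xi_n-\xi_n(1)\mathrm{Id}\big).
\]
Both functionals of $\xi_n$ are continuous on $\mathrm H^o_\alpha$. The first
identity therefore gives $\nrm\e=O_P(d_n)$. The second, with \eqref{transfer},
gives the limit $\omega_\alpha(W-W_1\mathrm{Id})$.
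\end{proof}

\begin{theorem}\label{frechet}
Let $p\ge2$ and $\e_1\in\RV_p$. Under $H_0$ and \eqref{gamma}, for every
$\alpha\in(\alpha_p,1]$,
\[
 b_n^{-1}\wh T_{\alpha,n}\dcon T_p,\qquad\text{where}\quad
 \PP(T_p\le x)=\exp(-x^{-p}),\quad x>0.
\]
\end{theorem}

\begin{proof}
For centered i.i.d.\ variables in $\RV_p$ and $\alpha>\max(0,\alpha_p)$,
relation (1.6) of \cite[Theorem 1.1]{MR} states that $b_n^{-1}\nrm\e$ converges
in distribution to $T_p$. By \eqref{transfer} with $d_n=b_n$, it suffices to
show that $\nrm{\bar\e\one}=n^{-\alpha}|S_n|$ is $o_P(b_n)$. Since
$\alpha+1/p>1/2$, there is $r\in(1,2)$ with $1/r-\alpha<1/p$. As
$\E|\e_1|^r<\infty$ and $\E\e_1=0$, the Marcinkiewicz--Zygmund law of large
numbers gives $S_n=o(n^{1/r})$ almost surely. Hence
$n^{-\alpha}S_n=o(b_n)$ almost surely.
\end{proof}

\section{Consistency of the tests}\label{cons}

Now let $H_A$ hold. As in~\cite{MRS}, we consider epidemics with
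$\ell^*\le n/2$. We also suppose that $I_n^*\ne\{1\}$, for a reason explained
after the theorem. Put $s_n=|a_n|(\ell^*)^{1-\alpha}$. Since
$\ell^{-\alpha}\min(\ell,\ell^*)\le(\ell^*)^{1-\alpha}$ for all $\ell\ge1$, we
have $\nrm a\le s_n$. The interval $I_n^*\setminus\{1\}$ has length
$\ell\ge\ell^*/2$, so
\[
 T_{\alpha,n}(a)\ge|a_n|\ell^{1-\alpha}(1-\ell^*/n)\ge s_n/4 .
\]
Lemma~\ref{key} and \eqref{upper} now yield
\begin{equation}\label{lower}
\begin{split}
 \wh T_{\alpha,n}
 &\ge T_{\alpha,n}(a)-T_{\alpha,n}(\e)-2\rho_n\big(\nrm a+\nrm\e\big)\\
 &\ge\big(\tfrac14-2\rho_n\big)s_n-2(1+\rho_n)\nrm\e .
\end{split}
\end{equation}

\begin{theorem}\label{power}
Let $\e_1$ and $\alpha$ be as in Theorem~\ref{brown}, with
$d_n=n^{1/2-\alpha}$, or as in Theorem~\ref{frechet}, with $d_n=b_n$. Assume
\eqref{gamma} and $H_A$, with $\ell^*\le n/2$ and $I_n^*\ne\{1\}$. If
\[
 d_n^{-1}|a_n|(\ell^*)^{1-\alpha}\to\infty
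 \qquad\text{and}\qquad
 \wh\phi_n-\phi_n=o_P(1-|\phi_n|),
\]
then $d_n^{-1}\wh T_{\alpha,n}\to\infty$ in probability. The condition on
$\wh\phi_n$ is satisfied whenever $a_n^2\ell^*=o(\gamma_n)$.
\end{theorem}

\begin{proof}
We saw in Section~\ref{null} that $\nrm\e=O_P(d_n)$ in both cases. Hence
\eqref{lower} gives $\wh T_{\alpha,n}\ge(1/4-o_P(1))s_n$. The last assertion is
Lemma~\ref{lse}.
\end{proof}

This recovers Theorems 3.3--3.5 of~\cite{MRS}, with no monotonicity or regular
variation of $\gamma_n$, and without the restriction $k^*\ge\lambda n$ of their
Lemma~3.1. The one exception is the case $I_n^*=\{1\}$, which their Theorem~3.3
formally allows but which has to be excluded. To see this, take $I_n^*=\{1\}$,
Gaussian innovations, $\phi_n=0$, $\alpha=1/4$ and $a_n=n^{1/3}$. All the other
hypotheses hold. However, $T_{\alpha,n}(a)\le n^{1/12}$ and
$\rho_n=O_P(n^{-1/2})$, so \eqref{compare} gives
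$\wh T_{\alpha,n}=O_P(n^{1/4})=O_P(d_n)$.

\appendix
\section{Proof of Lemma~\ref{lse}}\label{app}

Write $\phi=\phi_n$, $y_k=y_{n,k}$ and
$A_n=\sum_{k=1}^na_{n,k}^2=o(\gamma_n)$. Note that $\gamma_n\le n$ and
$1-\phi^2\ge\gamma_n/n$.

\subsection{Finite variance}\label{finite}

We use only that $\e_1,\dots,\e_n$ are independent, with
\begin{equation}\label{array}
 \E\e_k=0,\qquad \E\e_k^2\le\sigma^2,\qquad
 \frac1n\sum_{k=1}^n\e_k^2\pcon\sigma^2>0 .
\end{equation}
In particular their law may depend on $n$. Put
\[
 N=\sum_{k=1}^ny_{k-1}u_k,\qquad D=(1-\phi^2)\sum_{k=1}^ny_{k-1}^2 .
\]
When $D>0$ we have $\wh\phi_n-\phi=(1-\phi^2)N/D$, and so $\rho_n\le2|N|/D$.
Squaring $y_k=\phi y_{k-1}+u_k$ and summing over $k$ gives
\begin{equation}\label{energy}
 D=\sum_{k=1}^nu_k^2+2\phi N-y_n^2 .
\end{equation}
Since $A_n=o(n)$, \eqref{array} and the Euclidean triangle inequality show that
$\sum_ku_k^2=n\sigma^2+o_P(n)$.

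From $y_k=\sum_{j\le k}\phi^{k-j}u_j$ and the Cauchy--Schwarz inequality,
\[
 \E y_k^2=\operatorname{Var}y_k+(\E y_k)^2
 \le\frac{\sigma^2+A_n}{1-\phi^2}\le n\delta_n,
 \qquad \delta_n:=\frac{\sigma^2+A_n}{\gamma_n}\to0 .
\]
Thus $y_n^2=o_P(n)$. The variables $y_{k-1}\e_k$ are orthogonal, so the two parts
of $N$ satisfy
\[
 \E\Big(\sum_{k=1}^ny_{k-1}\e_k\Big)^2\le\sigma^2n^2\delta_n,\qquad
 \Big(\sum_{k=1}^ny_{k-1}a_{n,k}\Big)^2\le\frac{DA_n}{1-\phi^2}\le\delta_nnD .
\]
Therefore $N=o_P(n+D)$, and \eqref{energy} becomes $D=n\sigma^2+o_P(n+D)$. It
follows that $D/n\to\sigma^2$ and $N/n\to0$ in probability, whence
$\rho_n=o_P(1)$.\qed

\subsection{Infinite variance}

This step is needed only for $\e_1\in\RV_2\setminus\Ltwo$. The tail
$G(t)=\PP(|\e_1|>t)$ is then regularly varying with index $-2$. Let
$V(x)=\E\min(\e_1^2,x^2)=2\int_0^xtG(t)\dd t$. Karamata's theorem
\cite[Theorem 1.5.11]{BGT} gives, as $x\to\infty$,
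\[
 x^2G(x)=o(V(x)),\quad
 \int_x^\infty G(t)\dd t\sim xG(x),\quad
 \int_0^xt^3G(t)\dd t\sim\tfrac12x^4G(x).
\]
The function $V(x)/x^2$ is positive, continuous and nonincreasing, with limit
$0$. So for large $n$ we can choose $c_n\to\infty$ with $nV(c_n)=c_n^2$. Then
$nG(c_n)\to0$, and $n/c_n^2$ is bounded. Set
\[
 \eta_k=\frac{\sqrt n}{c_n}\max\big(-c_n,\min(\e_k,c_n)\big),
 \qquad \mu_n=\E\eta_1 .
\]
We have $\E\eta_1^2=1$ and, since $\E\e_1=0$,
\[
 \sqrt n\,|\mu_n|\le\frac n{c_n}\int_{c_n}^\infty G(t)\dd t\to0,\qquad
 \frac{\E\eta_1^4}{n}=\frac{4n}{c_n^4}\int_0^{c_n}t^3G(t)\dd t\to0 .
\]
By Chebyshev's inequality, $n^{-1}\sum_k\eta_k^2\to1$ in probability. As
$\mu_n\to0$, the innovations $\e_k'=\eta_k-\mu_n$ satisfy \eqref{array} with
$\sigma=1$. The drift $a'_{n,k}=\mu_n+\sqrt n\,a_{n,k}/c_n$ satisfies
\[
 \sum_{k=1}^n(a'_{n,k})^2\le2n\mu_n^2+2nA_n/c_n^2=o(\gamma_n).
\]
Section~\ref{finite} therefore applies to the autoregression driven by
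$\e'+a'$. Outside an event of probability at most $nG(c_n)\to0$, we have
$\e'+a'=(\sqrt n/c_n)u$. Multiplying $u$ by a nonzero constant does not change
$\wh\phi_n$, so $\rho_n=o_P(1)$ for the original process too.\qed

\end{document}
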